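Claude

*Autonomous unpublished manuscript*

ORIGINAL ARTICLE

# Exact rating systems for paired comparisons: Urn structure, an efficiency bound, and an update that attains it asymptotically

We call a rating system exact if its invariant distribution is unique, is the same under all connected match schedules, and has the same null sets for all abilities. Urnings is exact, and this underlies its known standard errors. We determine what exactness requires and what it costs. For win–loss games among three or more players, under a solvability condition on the winning probabilities, an informative exact system exists only in the Bradley-Terry-Luce model. Every such system, whatever it stores, contains integer counts that are updated as in an urn. This yields a bound on the local trade-off between the variance of the counts and their lag after a change in ability. Over any even number of games, Urnings has at most half the efficiency that the bound allows. We then construct an exact system with two numbers per player. Every win raises the winner's rating, and known matchmaking based on the counts is corrected for without discarding games. For a fixed non-adaptive schedule and a step size tending to zero, the system attains the bound in every principal direction of the information matrix. In the same limit it agrees with Elo to first order, even over long periods of changing bounded abilities, provided that Elo stays close to the truth.

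**KEYWORDS**
Bradley-Terry-Luce model, efficiency, Elo, invariant distribution, Urnings

## 1 | INTRODUCTION

A rating that is used for decisions needs a standard error. A teacher wants to know whether a learner has really improved, and a platform wants to know whether one product is really preferred to another. In such settings the pattern of comparisons is irregular, so a standard error is most useful if it does not depend on who was compared with whom. The usual model is the Bradley-Terry-Luce (BTL) or Rasch model (Bradley and Terry, 1952; Rasch, 1960). With $X=1$ if player $i$ beats player $j$ and $X=0$ otherwise, it states that

$$\Pr(X=1)=\sigma(\theta_i-\theta_j),\qquad \sigma(x)=1/(1+e^{-x}). \tag{1}$$

The system of Elo (1978) updates a vector of ratings $\boldsymbol\rho$ by

$$\boldsymbol\rho'=\boldsymbol\rho+K\,(X-\sigma(\rho_i-\rho_j))\,\mathbf b, \tag{2}$$

where $K$ is a step size and $\mathbf b$ has entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. Its convergence and accuracy have been studied by Aldous (2017), Olesker-Taylor and Zanetti (2024) and Cortez and Tossounian (2024), and for changing abilities by Zanetti (2026). These works bound the error but do not give its distribution. Simulations show that Elo ratings are biased and that their variance depends on the context (Bolsinova et al., 2025), and rating-based matching provably inflates their spread (Nozawa, 2026). Filters such as Glicko (Glickman, 2001) and TrueSkill (Herbrich et al., 2006) report uncertainties, but only approximate ones.

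The Urnings system of Bolsinova et al. (2022) takes another route. Each player holds an integer number of balls, which is updated by the difference between the real outcome and a simulated one. The invariant distribution is explicit and is the same for all connected schedules. Many games leave the ratings unchanged, and the authors regard ignored observations as the price of these properties.

This raises three questions, which we answer. First, are urns and the logistic curve necessary? They are, for three or more players and all solvable models, even if the system may store and compute anything (Theorems 1 and 2). Second, must games be ignored? No: one extra number per player gives an exact system in which every game moves the ratings in the right direction (Theorem 3). Third, must exactness slow down tracking? Urnings loses at least a factor of two in a local bias–variance sense. For small steps the new system follows Elo and removes this loss (Theorems 4 and 5).

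The closest characterisations that we know derive the logistic model by assuming that scores are sufficient statistics (Bühlmann and Huber, 1963; Andersen, 1977; see Hamilton et al., 2023, for a survey). Here the existence of an integer sufficient statistic is a conclusion. Bodwin and Zhang (2022) characterise one-number rating rules by incentive properties. Our construction draws on two ideas from Monte Carlo simulation: over-relaxation (Adler, 1981) and the lifting of a chain to a larger, non-reversible one (Diaconis et al., 2000).

Section 2 contains the structure theorems and the new algorithm. Section 3 compares the algorithm with Elo and Urnings, and Section 4 discusses limitations. Proofs are in the appendix.

## 2 | METHODS

We do not assume Equation 1 at the outset. Each of $N$ players has a type in an arbitrary set $\mathcal A$. Type $a$ beats type $a'$ with probability $p(a,a')\in(0,1)$, where $p(a,a')+p(a',a)=1$. Outcomes are independent given the types and the pairs.

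Borrowing a term from conjoint measurement (Luce and Tukey, 1964), we call the model *solvable* if there is a reference type $o$ such that for all $a,a'$ some $a''$ satisfies $p(a'',o)=p(a,a')$. This holds for every model $F(a-a')$ on the real line, including Thurstone's. It also holds whenever $p(\cdot,o)$ takes all values in $(0,1)$, so multidimensional and intransitive models are allowed.

A *rating system* is a measurable state space together with Markov kernels $W_{ij}$, where $W_{ij}$ is applied when $i$ beats $j$. The kernels do not depend on the types, but they may read and change the whole state. For a vector of types $\alpha\in\mathcal A^N$, a game between $i$ and $j$ has kernel

$$P^\alpha_{ij}=p(\alpha_i,\alpha_j)W_{ij}+p(\alpha_j,\alpha_i)W_{ji}.$$

A *schedule* draws the pairs independently with fixed probabilities $m_{ij}$. It is *connected* if the pairs with $m_{ij}>0$ form a connected graph on the players. The states $S_0,S_1,\ldots$ then form a Markov chain with kernel $\sum_{i<j}m_{ij}P^\alpha_{ij}$.

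**Definition** A rating system is *exact* if there are distributions $\mu_\alpha$, $\alpha\in\mathcal A^N$, all with the same null sets, such that $\mu_\alpha$ is the unique invariant distribution under every connected schedule. It is *informative* if the $\mu_\alpha$ are not all equal.

It is enough that $\Pr(S_t\in A)\to\mu_\alpha(A)$ for every measurable $A$, starting state and connected schedule. Indeed, if $\mu_\alpha(A)=0$, then from $\mu_\alpha$-almost every state the set $A$ cannot be reached. This does not depend on the types, so the null sets agree. In particular, Urnings is exact under the BTL model by Theorem 4 of Bolsinova et al. (2022).

### 2.1 | Structure of exact rating systems

**Theorem 1** *Let $N\ge3$ and let the model be solvable. An informative exact rating system exists if and only if $p(a,a')=\sigma(\theta(a)-\theta(a'))$ for a non-constant function $\theta:\mathcal A\to\mathbb R$.*

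See Section A.1 for the proof. Exactness thus forces transitivity, a single dimension of ability and the logistic curve, without any continuity assumption.

Three examples show the role of the hypotheses. For $N=2$, storing the last result is exact in any model. If only schedules that use all pairs were considered, storing the last result of each pair would do. Finally, the model $(\sigma(a-a')-\varepsilon)/(1-2\varepsilon)$ on a short interval is neither solvable nor BTL. It has an exact system: reverse each result with probability $\varepsilon$ and run Urnings.

From now on we index the invariant distributions by the abilities $\theta_i=\theta(\alpha_i)$, with $\theta(o)=0$.

**Theorem 2** *Under the assumptions of Theorem 1, every informative exact system has integer-valued functions of the state $\mathbf R=(R_1,\ldots,R_N)$, with almost surely constant sum, such that*

$$\mu_{\boldsymbol\theta}(dx)\propto\exp(\boldsymbol\theta\cdot\mathbf R(x))\,\mu_{\mathbf 0}(dx). \tag{3}$$

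*If a game between $i$ and $j$ with outcome $X$ takes $S\sim\mu_{\boldsymbol\theta}$ to $S'$, then almost surely*

$$\mathbf R(S')=\mathbf R(S)+(X-X^*)\,\mathbf b,\qquad X^*\in\{0,1\}, \tag{4}$$

*and $(S',X^*)$ has the same distribution as $(S,X)$.*

The proof is in Section A.2. We call the $R_i$ the *counts*. Equation 4 has the form of the Urnings update. Every informative exact system absorbs a real outcome and emits a simulated one, which has the true winning probability and is independent of the new state. This resembles the output theorem of Burke (1956) for queues.

One consequence is that Elo, on zero-sum ratings with $K\le2$, is not exact. Suppose it were. Its updates are one-to-one, so $(S',X)$ determines $S$ and hence $X^*$. At $\boldsymbol\theta=\mathbf 0$, $X^*$ is a fair coin given $S'$, and therefore so is $X$. This gives $\mu_{\mathbf 0}W_{ij}=\mu_{\mathbf 0}$, which would also hold if the system were uninformative. It is impossible because $W_{ij}$ strictly increases $\rho_i$.

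A second consequence is that the counts stay unchanged with probability at least $|2p-1|$ in a game with winning probability $p$, since $X$ and $X^*$ are both Bernoulli($p$). A system that stores only counts must therefore leave some games without effect.

### 2.2 | Derivation of the lifted Urnings algorithm

We now assume Equation 1, with $\boldsymbol\theta$ in the space $H$ of vectors that sum to zero. By Theorem 2 the simulated outcome cannot be replaced by an expected score $g$. It can, however, be made to mirror the real outcomes. If the sums of $X^*-g$ nearly cancel those of $X-g$, then the counts accumulate $2(X-g)$, as Elo does. We store the uncancelled part in a second vector.

The state consists of counts $\mathbf R\in\mathbb Z^N\cap H$ and offsets $\mathbf V\in H$. There are two tuning constants, $n\ge4$ and $1\le s^2\le n/2$. The published ratings are $\boldsymbol\rho=(\mathbf R+\mathbf V)/n$, and we put $K=2/n$. The target distribution has density

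$$\mu_{\boldsymbol\theta}(\mathbf R,\mathbf V)\propto\exp\left(\boldsymbol\theta\cdot\mathbf R-\frac{|\mathbf R|^2}{2n}-\frac{|\mathbf V|^2}{4s^2}\right). \tag{5}$$

We allow adaptive matchmaking with known probabilities $m_{ij}(\mathbf R)$. Write $\varphi$ for the $\mathcal N(0,s^2)$ density. The *lifted Urnings* update is the following.

**Game.** Select $\{i,j\}$ with probability $m_{ij}(\mathbf R)$ and observe $X$. Put $v=(V_i-V_j)/2$ and $h(\mathbf r)=m_{ij}(\mathbf r)\exp(-|\mathbf r|^2/(2n))$.

**Step 1.** Put $\tilde{\mathbf R}=\mathbf R+X\mathbf b$ and
$$q=\frac{h(\tilde{\mathbf R}-\mathbf b)}{h(\tilde{\mathbf R}-\mathbf b)+h(\tilde{\mathbf R})}.$$

**Step 2.** Cut the line into intervals of length $\delta=q(1-q)/n$, with a uniformly random shift. Draw $\hat v$ from $\varphi$ conditioned on the interval that contains $v$.

**Step 3.** Put $y=\hat v+X$ and $y'=y-2g$, where $g\in(0,1)$ solves
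$$(1-q)\int_{y-2g}^{y}\varphi=q\int_{y-1}^{y+1-2g}\varphi. \tag{6}$$

**Step 4.** Draw $X^*\in\{0,1\}$ with $\operatorname{logit}\Pr(X^*=1)=\operatorname{logit}q-(y'+\tfrac12)/s^2$.

**Return** $\mathbf R'=\tilde{\mathbf R}-X^*\mathbf b$ and $\mathbf V'=\mathbf V+(v'-v)\mathbf b$, where $v'=y'+X^*$.

On $[0,1]$ the left side of Equation 6 increases from zero and the right side decreases to zero, so $g$ is unique. Step 2 is a small jitter that serves only to give convergence in total variation. Only the entries of the two players change, and nothing is rejected.

**Theorem 3** *Suppose that, for all $\mathbf R$, $m_{ij}(\mathbf R)$ is positive on the edges of a fixed connected graph and zero elsewhere.*

*(a) In every game $\boldsymbol\rho'=\boldsymbol\rho+K(X-\hat g)\mathbf b$ with $0<\hat g<1$. The winner gains and the loser loses.*

*(b) The distribution in Equation 5 is invariant. If the $m_{ij}(\mathbf R)$ are bounded away from zero on the edges, the chain converges to it in total variation from every state. In particular, lifted Urnings is exact.*

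*(c) Suppose that $\beta=\exp(Ne^{-4s^2})-1<1$. Consider the normal distribution on $H$ with mean $\boldsymbol\theta$ and variance $(n+2s^2)/n^2$ in every direction. The ratio of the invariant density of $\boldsymbol\rho$ to this normal density lies everywhere between $(1-\beta)/(1+\beta)$ and $(1+\beta)/(1-\beta)$.*

Section A.3 gives the proof. For a million players and $s=3$, the ratio in (c) is within $10^{-9}$ of one, whatever the abilities. Ordinary normal confidence intervals on the logit scale then hold in equilibrium to that accuracy.

## 3 | RESULTS

We compare the systems analytically. Throughout this section Equation 1 holds with real abilities, and the schedule is connected and non-adaptive. For lifted Urnings we take $s=n^{1/3}$ and $n\ge8$.

### 3.1 | Comparison with Elo

Let $\boldsymbol\rho^E_t$ be the Elo ratings with $K=2/n$, started at $\boldsymbol\rho^E_0=\boldsymbol\rho_0$ and fed the same games. Let $\mathbf b_t$ belong to the game played from state $S_t$.

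**Theorem 4** *(a) If the abilities are constant and $S_0\sim\mu_{\boldsymbol\theta}$, then*

$$\frac1T\sum_{t<T}\mathbb E\left[\sigma(\mathbf b_t\cdot\boldsymbol\rho_t)-\sigma(\mathbf b_t\cdot\boldsymbol\rho^E_t)\right]^2\le Cn^{-4/3},$$

*where $C$ does not depend on $n$, $N$, $T$, $\boldsymbol\theta$ or the schedule.*

*(b) Fix $N$, the schedule and $B$. Let the abilities $\boldsymbol\theta(t)\in H$ change in any way that depends only on the past, with $|\boldsymbol\theta(t)|\le B$. Assume $|\mathbf V_0|\le s\log n$, and let $\tau$ be the first time at which $|\boldsymbol\rho^E_t-\boldsymbol\theta(t)|>n^{-1/3}$. There are $c,C>0$ such that, for large $n$ and every $T$, with probability at least $1-2T^2e^{-c\log^2n}$,*

$$|\boldsymbol\rho_t-\boldsymbol\rho^E_t|\le Cn^{-2/3}\log^2n\qquad\text{for all }t\le\min(T,\tau).$$

The proof is in Section A.4. Standard errors are of order $n^{-1/2}$, so both differences are of smaller order. In (b), $T$ may be any power of $n$, and Elo may lag by the order of $n^{1/6}$ standard errors. Within this range lifted Urnings inherits the tracking accuracy of Elo, with no model for the changes.

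### 3.2 | The bias–variance trade-off

Consider any informative exact system with $N\ge3$, in equilibrium at $\boldsymbol\theta$. Fix a direction $\mathbf u\in H$ and put

$$Y_t=\mathbf u\cdot\mathbf R(S_t),\qquad J=\operatorname{Var}(Y_0),\qquad c_t=\operatorname{Corr}(Y_0,Y_t),$$

assuming $J>0$. By Equation 3, $J$ is the Fisher information in the state about $\varepsilon$ when the abilities are $\boldsymbol\theta+\varepsilon\mathbf u$. The linearised maximum likelihood estimate of $\varepsilon$ is $(Y_t-\mathbb EY_0)/J$, with variance $1/J$. If the system is in equilibrium at $\boldsymbol\theta+\varepsilon\mathbf u$ and the abilities then switch to $\boldsymbol\theta$, this estimate has bias $\varepsilon c_t+o(\varepsilon)$ after $t$ games.

With $p_{ij}=\sigma(\theta_i-\theta_j)$, the information in one game is

$$I=\mathbf u^{\top}L\mathbf u=\sum_{i<j}m_{ij}\,p_{ij}(1-p_{ij})(u_i-u_j)^2,$$

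where $L$ is the information matrix. Let $I^*$ be the same sum with $\min(p_{ij},1-p_{ij})$ in place of $p_{ij}(1-p_{ij})$. We define the efficiency over $t$ games as

$$\operatorname{Eff}_t=\frac{J\,(1-c_t^2)}{4I\sum_{k<t}c_k^2}. \tag{7}$$

Once the change has been absorbed, this is $1/(4I)$ divided by the product of the variance and the accumulated squared bias.

**Theorem 5** *(a) Every such system has $\operatorname{Eff}_t\le1$ for all $t\ge1$.*

*(b) Let $t$ be even. If the counts determine the state, then $\operatorname{Eff}_t\le I^*/(2I)$. For Urnings, with any urn size, $\operatorname{Eff}_t\le1/2$.*

*(c) Fix $N$, $\boldsymbol\theta$ and the schedule, and let $\mathbf u\in H$ be an eigenvector of $L$. For lifted Urnings, as $n\to\infty$,*

$$J/n\to|\mathbf u|^2,\qquad\sup_t\left|c_t-e^{-2It/J}\right|\to0,$$

*and $\operatorname{Eff}_t\to1$ whenever $t/n$ has a positive finite limit.*

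The proof is in Section A.5. The bound $I^*/(2I)$ is below one as soon as some scheduled game with $u_i\ne u_j$ is uneven. Suppose, for example, that learners answer every exercise correctly with probability $3/4$. Then Urnings has efficiency at most $1/2$, and no redesign that stores only counts exceeds $2/3$. One more number per player brings the limit to $1$ in every principal direction.

## 4 | DISCUSSION

Bolsinova et al. (2022) observed that games which can be described by draws from urns admit rating systems built on urns. For solvable win–loss models with three or more players, Theorems 1 and 2 supply the converse. The logistic model, the integer counts, their conservation and the simulated outcome all follow from exactness. Ignored games and slow adaptation do not follow from it, and an auxiliary variable removes them.

Several limits should be kept in mind. Draws are not covered, and neither are systems whose invariant distributions have different null sets. As with Urnings, the exact distribution refers to constant abilities. Adaptive matchmaking must be known, and must use the counts rather than the published ratings. Our efficiency is a local criterion, and it is attained only as $n\to\infty$. We have run no simulations, so the gain at the large step sizes used in sports, and the best choice of $s$ there, remain to be assessed.

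## A | THEOREM PROOFS

### A.1 | Proof of Theorem 1

Urnings proves the "if" part. For the converse, take an informative exact system. Connected schedules are dense among all schedules, so $\mu_\alpha$ is invariant for each $P^\alpha_{ij}$. Put

$$\mu=\mu_{(o,\ldots,o)},\qquad f_\alpha=\log\frac{d\mu_\alpha}{d\mu},\qquad\omega_{ij}(dx,dx')=\mu(dx)W_{ij}(x,dx').$$

Both marginals of $(\omega_{ij}+\omega_{ji})/2$ equal $\mu$. Write $\nabla f=f(x')-f(x)$. We say that $\{i,j\}$ *conserves* $f$ if $\nabla f=0$ almost everywhere for $\omega_{ij}+\omega_{ji}$. Two facts are used repeatedly.

**(F1)** *If $p(\alpha_i,\alpha_j)=p(\alpha'_i,\alpha'_j)$, then $\{i,j\}$ conserves $f_\alpha-f_{\alpha'}$.*

The common kernel $P$ preserves both distributions. Let $w=d\mu_\alpha/d\mu_{\alpha'}$. Under $\mu_{\alpha'}(dx)P(x,dx')$, which is equivalent to $\omega_{ij}+\omega_{ji}$, we have $\mathbb E[w(x)\mid x']=w(x')$. Also, $w(x)$ and $w(x')$ have the same distribution. Jensen's inequality for the square root is therefore an equality, which forces $w(x)=w(x')$.

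**(F2)** *A function conserved by all edges of a connected graph is $\mu$-almost surely constant.*

Otherwise, conditioning $\mu$ on a sublevel set would give a second invariant distribution for a schedule on that graph.

*The likelihood separates.* Let $f_{i,a}$ be $f_\alpha$ for the vector with $a$ at $i$ and $o$ elsewhere. Take the second difference of $f_\alpha$ with respect to a change of $\alpha_i$ and a change of $\alpha_j$, where $i\ne j$. By (F1) it is conserved by every pair that omits $i$ and by every pair that omits $j$. As $N\ge3$, these pairs form a connected graph, so the second difference is constant in $x$. Changing one type at a time gives

$$f_\alpha=\sum_if_{i,\alpha_i}+\text{constant}. \tag{8}$$

*The increments form a group.* Fix $i\ne j$, work modulo the null sets of $\omega_{ij}+\omega_{ji}$, and put $d_a=\nabla f_{i,a}$. By (F1), $\nabla f_{k,a}=0$ for $k\ne i,j$. Since $p(a,a)=p(o,o)$, (F1) and Equation 8 give $\nabla f_{j,a}=-d_a$. If $p(a'',o)=p(a,a')$, they give $d_{a''}=d_a-d_{a'}$. By solvability, $\Gamma=\{d_a:a\in\mathcal A\}$ is an additive group. If $\Gamma=\{0\}$ for every pair, all $f_\alpha$ are constant and the system is uninformative. So we may assume $\Gamma\ne\{0\}$.

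*The group is one-dimensional.* Give player $i$ type $a$ and all others type $o$. Integrating $\exp(-f_{i,a})$ against both sides of the invariance equation gives

$$p(a,o)\int e^{-d_a}\,d\omega_{ij}+p(o,a)\int e^{-d_a}\,d\omega_{ji}=1.$$

Thus, for $\gamma\in\Gamma$ and every integer $k$, the number $1$ is a convex combination, with positive weights, of $\int e^{-k\gamma}d\omega_{ij}$ and $\int e^{-k\gamma}d\omega_{ji}$.

If $\gamma$ vanishes under one of the two measures, then under the other $e^{-\gamma}$ has first and second moments equal to $1$, so $\gamma=0$. Letting $k\to\infty$ shows that $\gamma\ge0$ under one of the measures. Letting $k\to-\infty$ shows that $\gamma\le0$ under one of them. Hence every nonzero $\gamma$ is nonnegative under one measure, nonpositive under the other, and vanishes under neither.

We now argue as in Hölder's theorem on ordered groups. Choose $d=d_{a_0}\ne0$ with $d\ge0$ under $\omega_{ij}$. Let $\theta(a)$ be the supremum of the fractions $l/k$, $k>0$, for which $kd_a-ld\ge0$ under $\omega_{ij}$. Since $d>0$ with positive probability and each $kd_a-ld$ has one sign, this supremum is finite. The sign of $kd_a-ld$ under each measure switches as $l/k$ crosses $\theta(a)$. Letting $l/k$ approach $\theta(a)$ from both sides gives $d_a=\theta(a)d$.

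The set $\Theta=\theta(\mathcal A)$ is therefore a subgroup of $\mathbb R$ containing $1$. Put $r=f_{i,a_0}$. The function $f_{i,a}-\theta(a)r$ is conserved by $\{i,j\}$ and by all pairs that omit $i$, so it is constant. In particular $\int e^{kr}d\mu<\infty$ for every integer $k$.

*The curve is logistic.* Write $r=r(x)$ and $r'=r(x')$. The value of $r$ can rise only under $\omega_{ij}$ and fall only under $\omega_{ji}$. For real $z$ and $\Delta$ define

$$U_z(\Delta)=\int_{r\le z<r'}e^{\Delta(r-z)}d\omega_{ij},\qquad D_z(\Delta)=\int_{r'\le z<r}e^{\Delta(r-z)}d\omega_{ji}.$$

In equilibrium the level $z$ is crossed upwards and downwards with equal probability, so

$$p(a,o)\,U_z(\theta(a))=p(o,a)\,D_z(\theta(a)).$$

Call $z$ active if these quantities are positive. Some level $z_0$ is active, because $d\neq0$. The restriction $\ell$ of $\log D_z-\log U_z$ to $\Theta$ is the same for all active $z$, and it is strictly increasing. Solvability gives $\operatorname{logit}p(a,a')=\ell(\theta(a)-\theta(a'))$, so $\ell$ is odd.

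Fix $M>0$ and a small $\varepsilon>0$. For every integer $k\ge M$ we have $D_z(M)\le e^{-kz}\int e^{kr}d\mu$. Along $z_0,z_0+\varepsilon,\ldots$, the numbers $D_z(M)$ thus decay faster than any geometric sequence. Hence some active $z$ has $D_{z+\varepsilon}(M)\le\varepsilon D_z(M)$. The part of the integral $D_z(M)$ where $r>z+\varepsilon$ is at most $e^{M\varepsilon}D_{z+\varepsilon}(M)$. For $|\Delta|\le M$ it follows that

$$e^{-2M\varepsilon}(1-\varepsilon e^{M\varepsilon})\le D_z(\Delta)/D_z(M)\le1.$$

Let $\varepsilon\to0$. On $\Theta\cap[-M,M]$, the function $-\ell$ is then a uniform limit of functions $\log U_z-\log D_z(M)$, which are convex by Hölder's inequality. So $-\ell$ satisfies the convexity inequality at any three points of $\Theta$. Being odd, it also satisfies the reverse inequality. Thus $\ell(\Delta)=c\Delta$ with $c>0$, and rescaling $\theta$ finishes the proof. ∎

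### A.2 | Proof of Theorem 2

After rescaling, $\theta(a)=\operatorname{logit}p(a,o)$, which does not depend on the pair used in Section A.1. For every pair we therefore have $d_a=\theta(a)d$ for some function $d$, with $d=0$ if $\Gamma=\{0\}$.

Choose $a_1$ with $c=\theta(a_1)\ne0$ and put $R_i=f_{i,a_1}/c$. A game between $i$ and $j$ changes $\mathbf R$ by a multiple of $\mathbf b$. The functions $f_{i,a}-\theta(a)R_i$ and $\sum_iR_i$ are conserved by every pair, so they are constant. Equation 8 now gives Equation 3. Denote its normalising constant by $Z(\boldsymbol\theta)$.

Define the real random variable $X^*$ by Equation 4 and put $\Delta=\theta_i-\theta_j$. The likelihood ratio of $(S,X,S')$ at $\boldsymbol\theta$ against $\mathbf 0$ is

$$\frac{e^{\boldsymbol\theta\cdot\mathbf R(S)}}{Z(\boldsymbol\theta)}\,\frac{2e^{\Delta X}}{1+e^\Delta}=\frac{e^{\boldsymbol\theta\cdot\mathbf R(S')}}{Z(\boldsymbol\theta)}\,\frac{2e^{\Delta X^*}}{1+e^\Delta}. \tag{9}$$

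By invariance, the first factor on the right is the likelihood ratio of $S'$. Hence

$$\mathbb E_{\mathbf 0}[e^{\Delta X^*}\mid S']=(1+e^\Delta)/2\qquad\text{for every }\Delta\in\Theta.$$

The cases $\Delta=0,c,\ldots,4c$ give $\mathbb E_{\mathbf 0}[(e^{cX^*}-1)^2(e^{cX^*}-e^c)^2]=0$. So $X^*\in\{0,1\}$, and at $\boldsymbol\theta=\mathbf 0$ it is a fair coin given $S'$. Equation 9 then shows that $(S',X^*)$ is distributed as $(S,X)$ for every $\boldsymbol\theta$.

Finally, the fractional part of $R_i$ is conserved by every pair and so is constant. Subtracting it makes $R_i$ an integer. ∎

### A.3 | Proof of Theorem 3

*(a)* Substitution gives $\boldsymbol\rho'=\boldsymbol\rho+K(X-\hat g)\mathbf b$ with $\hat g=g-(\hat v-v)/2$. Both intervals in Equation 6 have centre $c=y-g$, and their half-lengths are $g$ and $1-g$. Let $A(w)$ be the average of $\cosh(cx/s^2)e^{-x^2/(2s^2)}$ over $x\in[0,w]$. Equation 6 reads

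$$(1-q)\,g\,A(g)=q\,(1-g)\,A(1-g).$$

On $(0,1]$ we have $e^{-1/(2s^2)}\le A\le e^{c^2/(2s^4)}$. Also $|c|\le|v|+2$. Hence

$$|\operatorname{logit}g-\operatorname{logit}q|\le\frac{(|v|+2)^2}{2s^4}+\frac1{2s^2}. \tag{10}$$

If $g\le1/2$, then $A(1-g)\ge e^{-1/2}A(g)$ because the hyperbolic cosine factor is nondecreasing. This gives $g\ge q/4$. Symmetrically, $1-g\ge(1-q)/4$ if $g\ge1/2$. Therefore $|\hat g-g|\le\delta/2\le(2/n)\min(g,1-g)$. As $n\ge4$, we obtain $0<\hat g<1$ and

$$|\operatorname{logit}\hat g-\operatorname{logit}g|\le6/n. \tag{11}$$

*(b) Invariance.* Start from Equation 5 and condition on the selected pair. Then $\mathbf R$, $v$, $\mathbf V-v\mathbf b$ and $X$ are independent, and $v$ has density $\varphi$. The probability of $(\tilde{\mathbf R},X)$ is proportional to $e^{\boldsymbol\theta\cdot\tilde{\mathbf R}}h(\tilde{\mathbf R}-X\mathbf b)$.

Condition further on $\tilde{\mathbf R}$ and $\mathbf V-v\mathbf b$. Now $X$ is Bernoulli($q$) and independent of $v$. Step 2 preserves this joint distribution. Let $F_+$ and $F_-$ be the distribution functions of $v+X$ and $v-X$. Equation 6 says that $F_+(y)=F_-(y')$, so $y'$ is distributed as $v-X$.

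Step 4 uses the odds $q\varphi(y'+1):(1-q)\varphi(y')$. These are the conditional odds of $X=1$ given $v-X=y'$. Hence $(v',X^*)$ is distributed as $(v,X)$. The new state is the same function of $(v',X^*)$ as the old state is of $(v,X)$, so the two have the same conditional distribution. Averaging proves invariance.

*Convergence.* Suppose that $f$ is bounded, $|\lambda|=1$, and $f(S_1)=\lambda f(S_0)$ almost surely in equilibrium. Take an edge, and two states with the same counts whose offsets differ by $w\mathbf b$. If $|w|$ is below the value of $\delta$ for $X=1$, then with positive probability both states use the same interval in Step 2. Their transition distributions are therefore not mutually singular.

It follows that $f(\mathbf R,\cdot)$ is almost everywhere invariant under each small translation along an edge vector. These vectors span $H$, so $f$ depends only on $\mathbf R$. The moves from $\mathbf R$ to $\mathbf R$ and to $\mathbf R\pm\mathbf b$ all have positive probability. Thus either $f=0$, or $\lambda=1$ and $f$ is constant. In particular the stationary chain is ergodic, so any set of positive measure is reached almost surely from almost every state.

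From an arbitrary state, every edge has been played by some almost surely finite time. Each increment $v'-v$ has a density given the past and the pair, because $F_-^{-1}\circ F_+$ is a diffeomorphism. For each sequence of pairs containing all edges, $\mathbf V$ is an affine function of these increments that maps onto $H$. At that time the distribution of the state is therefore absolutely continuous with respect to $\mu_{\boldsymbol\theta}$.

The chain is thus positive Harris recurrent. It is aperiodic, since a cyclic decomposition would give a nonzero $f$ as above with $\lambda\ne1$. An aperiodic positive Harris chain converges in total variation from every state (Meyn and Tweedie, 2009, Theorem 13.3.3).

*(c)* We use the smoothing argument for discrete Gaussians (see Peikert, 2010). Put $\kappa=2ns^2/(n+2s^2)\ge s^2$. Completing the square shows that the density of $\boldsymbol\rho$ is proportional to the stated normal density times $\sum_{\mathbf R}\exp(-|\mathbf R-\mathbf w|^2/(2\kappa))$, for some $\mathbf w=\mathbf w(\boldsymbol\rho)\in H$. By Poisson summation this sum is proportional to

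$$1+\sum_{\boldsymbol\xi\ne\mathbf 0}e^{-2\pi^2\kappa|\boldsymbol\xi|^2}\cos(2\pi\boldsymbol\xi\cdot\mathbf w),$$

where $\boldsymbol\xi$ ranges over the projection of $\mathbb Z^N$ onto $H$. Each $\boldsymbol\xi$ is the projection of an integer vector $\mathbf k$ whose mean lies in $[-\frac12,\frac12]$, and then $|\boldsymbol\xi|\ge|\mathbf k|/2$. The sum over $\boldsymbol\xi\neq\mathbf 0$ is therefore bounded in absolute value by

$$\Big(\sum_{k\in\mathbb Z}e^{-\pi^2s^2k^2/2}\Big)^N-1\le(1+e^{-4s^2})^N-1\le\beta.$$

Normalising gives the claim. ∎

### A.4 | Proof of Theorem 4

Write $\hat g=\sigma(\mathbf b\cdot\boldsymbol\rho+\eta)$. For a non-adaptive schedule, $\operatorname{logit}q=\mathbf b\cdot\boldsymbol\rho+(2X-1-2v)/n$. Equations 10 and 11, with $n=s^3$, give

$$|\eta|\le\frac{(|v|+2)^2}{2s^4}+\frac1{2s^2}+\frac{2|v|+7}{n}\le\frac{C_0}{s^2}\left(1+\frac{v^2}{s^2}\right) \tag{12}$$

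for an absolute constant $C_0$.

We perturb the contraction estimate for coupled Elo chains (Olesker-Taylor and Zanetti, 2024; Cortez and Tossounian, 2024, Lemma 6). Put $\mathbf D=\boldsymbol\rho-\boldsymbol\rho^E$ and $d=\mathbf b\cdot\mathbf D$. By the mean value theorem, $\mathbf D'=\mathbf D-Kw(d+\eta)\mathbf b$ for a slope $w\in(0,\frac14]$ of $\sigma$. Thus $\mathbf b\cdot\mathbf D'=(1-2Kw)d-2Kw\eta$, and convexity of the square gives

$$|\mathbf D'|^2-|\mathbf D|^2=\tfrac12\left((\mathbf b\cdot\mathbf D')^2-d^2\right)\le Kw(\eta^2-d^2). \tag{13}$$

*(a)* Summing Equation 13 from $\mathbf D_0=\mathbf 0$ gives $\sum w_td_t^2\le\frac14\sum\eta_t^2$. The two forecasts differ by at most $w|d|+|\eta|/2$, whose square is at most $(wd^2+\eta^2)/2$. The sum of the squared differences is therefore at most $\sum\eta_t^2$. In equilibrium $v/s$ is standard normal, so Equation 12 gives $\mathbb E\eta_t^2\le Cs^{-4}=Cn^{-4/3}$.

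*(b)* Put $r=As^{-2}\log^2n$, with $A$ to be chosen, and let

$$Z_1=\frac{|\mathbf V|^2}{s^2\log^2n},\qquad Z_2=\frac{|\mathbf D|^2}{r^2}.$$

Both start at or below $1$. Stop at $\tau$, or earlier if either exceeds $4$. Before stopping, and for large $n$, we have $|\eta|\le5C_0s^{-2}\log^2n$ and $\boldsymbol\rho-\boldsymbol\theta(t)=O(1/s)$. Moreover, $w$ is bounded below in terms of $B$.

Let $p$ be the current winning probability of the selected pair. Given the past and the pair,

$$g=p+O(1/s),\qquad\mathbb EX^*=p-p(1-p)v/s^2+O(1/s).$$

Since $v'-v=X+X^*-2g+(\hat v-v)$, the increment of $\mathbf V$ is bounded and has conditional mean $-L_t\mathbf V/(2s^2)+O(1/s)$. Here $L_t$ is the information matrix at $\boldsymbol\theta(t)$, which is uniformly positive definite on $H$. So $Z_1$ has increments $O(1/(s\log n))$, and its drift is at most $-c/s^2$ whenever $Z_1\ge1$.

The increments of $Z_2$ are $O(K)$. By Equation 13 and connectedness, its drift is at most $-cK$ whenever $Z_2\ge1$, provided that $A$ is large enough.

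For either process, write $a$ for the bound on its increments and $-\gamma$ for the bound on its drift. If it exceeds $4$, consider its path from one step after it was last at or below $1$. Over some number $k$ of steps it rises by at least $2$ while staying above $1$. Its stopped martingale part then rises by at least $2+k\gamma$.

Since $(2+k\gamma)^2\ge8k\gamma$, Azuma's inequality bounds the probability of this, for a given time interval, by $\exp(-c\gamma/a^2)$. The exponent is of order $\log^2n$ for $Z_1$ and of order $n$ for $Z_2$. A union bound over the two processes and at most $T^2$ intervals finishes the proof. ∎

### A.5 | Proof of Theorem 5

*(a)* For the $k$th game put $\xi_k=(u_i-u_j)(X-p_{ij})$. The variables $Y_0-\mathbb EY_0,\xi_1,\ldots,\xi_t$ are orthogonal, with variances $J,I,\ldots,I$. Their sum is the score for $\varepsilon$ of the stationary path under $\boldsymbol\theta+\varepsilon\mathbf u$.

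Differentiate the identity $\mathbb EY_t=\mathbb EY_0$ at $\varepsilon=0$, which is allowed because $\mathbf R$ has all exponential moments. This gives a fluctuation–dissipation relation (cf. Kubo, 1966):

$$Jc_t+\sum_{k=1}^t\operatorname{Cov}(Y_t,\xi_k)=J.$$

By stationarity the covariance depends only on $t-k$, so it equals $J(c_{t-k}-c_{t-k+1})$. Bessel's inequality for $Y_t$ now yields

$$\sum_{k=1}^t(c_{k-1}-c_k)^2\le\frac IJ(1-c_t^2).$$

By the Cauchy–Schwarz inequality and $c_t^2\le c_0^2=1$,

$$(1-c_t^2)^2=\Big(\sum_{k=1}^t(c_{k-1}-c_k)(c_{k-1}+c_k)\Big)^2\le\frac IJ(1-c_t^2)\cdot4\sum_{k<t}c_k^2.$$

This is the claim.

*(b)* If the counts determine the state, Equation 4 makes each $P_{ij}$ a birth–death chain on the lines $\mathbf R+\mathbb Z\mathbf b$. For such a chain invariance implies detailed balance, so the whole chain is reversible. By the spectral theorem $c_k^2=\mathbb E\Lambda^k$, where $\Lambda\in[-1,1]$ is the product of two independent draws from the spectral measure of the standardised $Y_0$.

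For even $t$ the function $\sum_{k<t}\Lambda^k$ is nondecreasing in $\Lambda$, being a chord slope of the convex function $\Lambda^t$. Chebyshev's association inequality gives

$$1-c_t^2=\mathbb E\Big[(1-\Lambda)\sum_{k<t}\Lambda^k\Big]\le(1-c_1^2)\sum_{k<t}c_k^2.$$

Hence $\operatorname{Eff}_t\le J(1-c_1)/(2I)$. Let $f_{ij}$ be the equilibrium probability that $R_i$ rises in a game against $j$. It equals the probability that $R_i$ falls, so

$$J(1-c_1)=\tfrac12\mathbb E(Y_1-Y_0)^2=\sum_{i<j}m_{ij}f_{ij}(u_i-u_j)^2.$$

A rise requires a win and a fall requires a loss, so $f_{ij}\le\min(p_{ij},1-p_{ij})$. This proves the first bound.

In Urnings the proposal uses a simulated game that is independent of the real one. Let $\bar q$ be the equilibrium probability that $i$ wins the simulated game. Then $f_{ij}\le p_{ij}(1-\bar q)$ and $f_{ij}\le(1-p_{ij})\bar q$. Averaging with weights $1-p_{ij}$ and $p_{ij}$ gives $f_{ij}\le p_{ij}(1-p_{ij})$, and so $\operatorname{Eff}_t\le1/2$.

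*(c)* Let $L\mathbf u=\lambda\mathbf u$, so that $I=\lambda|\mathbf u|^2$ with $\lambda>0$. Put $\mathbf z=\boldsymbol\rho-\boldsymbol\theta$. Theorem 3(c) gives $\mathbb E|\mathbf z|^4=O(n^{-2})$ and $n\operatorname{Var}(\mathbf u\cdot\mathbf z)\to|\mathbf u|^2$. Expanding $\sigma$ in Theorem 3(a) gives

$$\mathbb E[\mathbf u\cdot\mathbf z_{t+1}\mid S_t]=(1-K\lambda)\,\mathbf u\cdot\mathbf z_t+K\zeta_t,\qquad|\zeta_t|\le C\big(|\mathbf z_t|^2+\mathbb E[|\eta_t|\mid S_t]\big).$$

By Equation 12, $\zeta_t$ has $L^2$ norm $O(n^{-2/3})$. Taking covariances with $\mathbf u\cdot\mathbf z_0$ and iterating, we obtain, uniformly in $t$,

$$\operatorname{Cov}(\mathbf u\cdot\mathbf z_t,\mathbf u\cdot\mathbf z_0)=(1-K\lambda)^t\operatorname{Var}(\mathbf u\cdot\mathbf z_0)+O(n^{-7/6}).$$

The $L^2$ norm of $\mathbf V/n$ is $O(n^{-2/3})$, so replacing $\boldsymbol\rho$ by $\mathbf R/n$ changes these covariances by $O(n^{-7/6})$. Hence $J/n\to|\mathbf u|^2$ and $c_t=(1-K\lambda)^t+o(1)$ uniformly in $t$. Since $K\lambda\sim2I/J$, the formula for $c_t$ follows. If $t/n$ has a positive finite limit, then

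$$\sum_{k<t}c_k^2=\frac J{4I}\left(1-e^{-4It/J}\right)+o(n),$$

and Equation 7 gives $\operatorname{Eff}_t\to1$. ∎
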